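\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\Z{\mathrm{Z}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\mstep{\bar{\mathrm{g}}}

\title{A short proof of the Plakhov--Cruz theorem on stochastic
approximation with multiplicative step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero of a function $\varphi:\R\to\R$ is sought by the iteration
$x_t=x_{t-1}-\gamma_{t-1}y_t$, where $y_t$ is a noisy measurement of
$\varphi(x_{t-1})$. The step size is multiplied by $u>1$, up to a fixed
ceiling, when two successive measurements agree in sign, and by $d<1$ when
they do not. Plakhov and Cruz found conditions on $u$ and $d$ for a.s.\
convergence and for a.s.\ divergence; for atomless noise with zero median
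these are $ud<1$ and $ud>1$. We prove their theorem, under the original
assumptions, from three short lemmas, the strong law of large numbers and
L\'evy's zero--one law. The main simplification is a Lyapunov function which,
away from the zeros of $\varphi$, decreases in the mean by at least the mean
length of the step, for every admissible step size. In the convergent case
the proof also shows that the trajectory has finite length.
\end{abstract}

\section{Introduction}

Suppose that a function $\varphi:\R\to\R$ can be observed only with a random
error, and that one of its zeros is to be located. The method of Robbins and
Monro \cite{RM} does this by the iteration
\begin{equation}\label{alg}
x_t=x_{t-1}-\gamma_{t-1}y_t,\qquad y_t=\varphi(x_{t-1})+\xi_t,
\qquad t=1,2,\ldots,
\end{equation}
in which $\xi_t$ are the errors and the step sizes $\gamma_t>0$ are fixed in
advance. Kesten \cite{K} let the data choose the step size, reducing it only
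when the measurements change sign. Training rules for neural networks
\cite{SA,RB} go further and change it by a constant factor in either
direction. Plakhov and Cruz \cite{PC} analysed the following rule of this
type:
\begin{equation}\label{rule}
\gamma_t=\begin{cases}
\min\{u\gamma_{t-1},\,\mstep\}&\text{if } y_{t-1}y_t>0,\\
d\gamma_{t-1}&\text{if } y_{t-1}y_t\le0,
\end{cases}\qquad t=2,3,\ldots,
\end{equation}
with constants $0<d<1<u$, $\mstep>0$ and initial values
$\gamma_0,\gamma_1\in(0,\mstep]$. Their theorem gives a condition for
convergence, a set containing the limit, and a condition for divergence.

The proof in \cite{PC} consists of ten lemmas and two propositions, and we
know of no simpler one.\footnote{All comparisons refer to the arXiv text of
\cite{PC}; we have not seen the journal version.} A similar scheme is applied
to generalizations of Kesten's rule in \cite{PC04,C}. Much of its length has a
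single cause. The primitive $f$ of $\varphi$ is guaranteed to decrease in the
mean only where $\varphi^2$ is large compared with the step size. From the
remaining states the process has to be led towards the zeros along specially
constructed trajectories, and the step size has to be bounded below along the
way.

In the present paper $f$ is replaced by
\[
f-e^{-\mu f},\qquad \mu \text{ large}.
\]
Outside a prescribed neighborhood of the zeros this function decreases in the
mean for \emph{all} step sizes in $(0,\mstep]$, and its decrease controls the
distance travelled. This one inequality (Lemma 2) does the work of Lemmas 1,
3, 4, 5 and Propositions 1, 2 of \cite{PC}. Near the zeros we bound the length
of the trajectory, path by path, by a convergent series depending on the noise
alone (Lemma 3). Together with the zero--one law, this replaces Lemmas 6--10
of \cite{PC} and their moment estimates. The limit is also located path by
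path (Lemma 1), without the auxiliary processes and stopping times of
\cite[Lemma 2]{PC}.

Several ingredients are borrowed. From \cite{PC} come the general plan (return
to the zeros, then capture), the Taylor estimate for $f$, the comparison of
the step size with products of factors determined by the noise, and the use of
a run of alternating signs to make the step size small. Taking an exponential
with a large parameter, so that a second order term outweighs a drift, is the
classical barrier device for elliptic equations and for exit times of
diffusions; see \cite[Chapter 3]{GT} and \cite[Section 5.7]{KS}. The way the
zero--one law is used at the end is standard.

Section 2 contains the statement of the theorem, and section 3 its proof.

\section{Definition of the algorithm and statement of the main result}

The process $\{x_t,\gamma_t\}$ is defined by (\ref{alg}) and (\ref{rule}); the
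initial values may be random. The assumptions are those of \cite{PC}.

\begin{description}
\item[A1] For each $t\ge0$, the error $\xi_{t+1}$ is independent of the
$\sigma$-algebra $\F_t$ generated by all $x_i$, $\gamma_i$, $\xi_i$ with
$i\le t$.
\item[A2] The errors have a common distribution, with $\E\xi_t=0$ and
$\E\xi_t^2=S<\infty$.
\item[A3] (a) For some $L>0$, every subinterval of $[-L,L]$ of positive length
contains $\xi_1$ with positive probability; (b) $\P(\xi_1=0)=0$.
\item[A4] $\varphi$ is continuously differentiable and
$M:=\sup_x|\varphi'(x)|<\infty$.
\item[A5] $\mstep<2/M$.
\item[A6] For some $R>0$: (a) $x\varphi(x)>0$ whenever $|x|\ge R$;\\
(b) $\displaystyle b_0:=\inf_{|x|\ge R}\varphi^2(x)>
\frac{\mstep MS}{2-\mstep M}$.
\end{description}

For real $z_1,z_2$ put $k(z_1,z_2)=\P\big((z_1+\xi_1)(z_2+\xi_2)>0\big)$, and
let
\[
k_+(z)=\lim_{\epsilon\to0^+}\ \sup_{|z_1-z|,\,|z_2-z|<\epsilon}k(z_1,z_2),
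\qquad
k_-(z)=\lim_{\epsilon\to0^+}\ \inf_{|z_1-z|,\,|z_2-z|<\epsilon}k(z_1,z_2).
\]
The only property of these functions needed for the theorem is the evident one,
\begin{equation}\label{kpm}
k_-(z)\le k(z,z)\le k_+(z).
\end{equation}
Define also
\[
\kappa=\frac{\ln(1/d)}{\ln(u/d)},\qquad
V_-^{[\kappa]}=\{x:\ k_-(\varphi(x))\le\kappa\}.
\]
The number $\kappa$ (written $\mathrm k$ in \cite{PC}) is the frequency $q$ of
multiplications by $u$ at which growth and decay of the step size balance:
\begin{equation}\label{balance}
u^qd^{1-q}=(u/d)^{q-\kappa}.
\end{equation}

\medskip
\noindent\textbf{Theorem} (Plakhov and Cruz). \textit{Under A1--A6 the process
(\ref{alg}), (\ref{rule}) has the following properties.\\
(a) If $\kappa>k_+(0)$, then a.s.\ $\{x_t\}$ converges and its limit lies in
$V_-^{[\kappa]}$.\\
(b) If $\kappa<\inf_zk_-(z)$, then a.s.\ $\{x_t\}$ diverges.}
\medskip

When $\xi_1$ has no atoms and $\P(\xi_1>0)=1/2$, the function $k$ is continuous
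and
\[
k_\pm(z)=\tfrac12+2\big(\P(\xi_1>-z)-\tfrac12\big)^2 .
\]
Both thresholds then equal $1/2$, while $\kappa=1/(1+\lambda)$ with
$\lambda=\ln u/\ln(1/d)$. The sets
$\U(\lambda)=\{x: k_-(\varphi(x))\le1/(1+\lambda)\}$, $0<\lambda<1$, decrease
in $\lambda$ and contain the zero set $\Z$ of $\varphi$. They lie in any given
neighborhood of $\Z$ once $\lambda$ is close to $1$. Indeed, outside that
neighborhood $|\varphi|\ge\epsilon$ for some $\epsilon>0$, by continuity and
A6\,(b), and $\inf_{|z|\ge\epsilon}k_-(z)>1/2$ by A3\,(a). So the corollary
given in \cite{PC} follows as well.

\medskip
\noindent\textbf{Corollary.} \textit{Assume A1--A6, and let $\xi_1$ be atomless
with $\P(\xi_1>0)=1/2$. For $ud<1$ the sequence $\{x_t\}$ a.s.\ has a limit in
$\U\big(\ln u/\ln(1/d)\big)$, and for $ud>1$ it a.s.\ diverges.}

\section{Proof of theorem}

We establish three lemmas and then deduce the theorem. Write
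$\varphi_t=\varphi(x_t)$, and let
\[
A=\Big\{\sum_t|x_{t+1}-x_t|<\infty\Big\}
\]
be the event that the trajectory has finite length. By A1 and A2, the errors
$\xi_{n+1},\xi_{n+2},\ldots$ are i.i.d.\ and jointly independent of $\F_n$.

Two textbook results are used (see, e.g., \cite{D}). The first is the strong
law of large numbers. It implies that a.s.\ $\xi_t=o(t)$. Applied separately
to even and to odd $t$, it also shows that for a Borel set $B\subset\R^2$ the
set of times $\{t\ge2:(\xi_{t-1},\xi_t)\in B\}$ a.s.\ has density
$\P((\xi_1,\xi_2)\in B)$. The second is L\'evy's zero--one law: for an event
$A$ in the $\sigma$-algebra generated by all the $\F_n$, the probabilities
$\P(A\mid\F_n)$ a.s.\ tend to the indicator $\I(A)$.

\begin{lemma}
Almost surely, if $\{x_t\}$ converges then its limit lies in $V_-^{[\kappa]}$.
\end{lemma}

\noindent\textit{Proof.} For rational $a<b$, let $T_{ab}$ be the set of $t\ge2$
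such that $\xi_{t-1}$ and $\xi_t$ are both less than $a$ or both greater than
$b$. Outside a single null event, every $T_{ab}$ has density
$q_{ab}=\P(\xi_1<a)^2+\P(\xi_1>b)^2$. Fix an outcome outside that event,
suppose that $x_t\to x\notin V_-^{[\kappa]}$, and put $z=\varphi(x)$.

As $a\uparrow-z$ and $b\downarrow-z$, the density $q_{ab}$ tends to $k(z,z)$,
which exceeds $\kappa$ by (\ref{kpm}). Choose rationals $a<-z<b$ with
$q:=q_{ab}>\kappa$. Since $\varphi_t\to z$, for large $t\in T_{ab}$ the
measurements $y_{t-1}$, $y_t$ have the same sign and are bounded away from
zero. Hence $\gamma_{t-1}=|x_t-x_{t-1}|/|y_t|\to0$ along $T_{ab}$, so the
ceiling in (\ref{rule}) is inactive and $\gamma_t=u\gamma_{t-1}$ for all large
$t\in T_{ab}$. At all other $t\ge2$ we have $\gamma_t\ge d\gamma_{t-1}$. By
(\ref{balance}),
\[
\liminf_{t\to\infty}\gamma_t^{1/t}\ge u^qd^{1-q}>1,
\]
which is impossible because $\gamma_t\le\mstep$. \hfill$\Box$

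\begin{lemma}
Let $\epsilon>0$. Almost surely, either $A$ occurs or $|\varphi_t|<\epsilon$
for infinitely many $t$.
\end{lemma}

\noindent\textit{Proof.} Let $f$ be the primitive of $\varphi$ with
$\max_{|x|\le R}f(x)=0$. It is bounded below by A6\,(a). By A5 and A6\,(b),
\[
c:=1-\frac{M\mstep}{2}\Big(1+\frac{S}{b_0}\Big)>0 .
\]
Consider one step of size $\gamma\in(0,\mstep]$ from a point $x$ at which
$z:=\varphi(x)$ satisfies $|z|\ge\epsilon$. Put $y=z+\xi_1$ and
$\Delta=f(x)-f(x-\gamma y)$. By Taylor's formula and A4, $\Delta$ is
integrable and
\begin{equation}\label{taylor}
\Delta\ge\gamma zy-\tfrac M2\gamma^2y^2 .
\end{equation}
Take expectations, and use $S\le z^2S/b_0$ if $|x|\ge R$. With $K=MS/2$ this
gives
\begin{equation}\label{mean}
\E\Delta\ \ge\ \gamma z^2-\tfrac M2\gamma^2(z^2+S)\ \ge\
c\gamma z^2-K\gamma^2\,\I(|x|<R).
\end{equation}

Our aim is to cancel the last term. By A3\,(a),
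\[
p:=\min\big\{\P(0<\xi_1<\epsilon/2),\ \P(-\epsilon/2<\xi_1<0)\big\}>0 .
\]
With probability at least $p$ we have $z\xi_1<0$ and $|\xi_1|<\epsilon/2$. In
that case $zy\ge y^2\ge\epsilon^2/4$, and (\ref{taylor}) yields
$\Delta\ge h\gamma$, where $h=c\epsilon^2/4$. Choose $\mu>0$, independent of
$x$ and $\gamma$, so large that $\frac12ph^2\mu^2-K\mu\ge K$. From
$e^s\ge1+s+\frac12\max\{s,0\}^2$ and (\ref{mean}) we get
\begin{equation}\label{expo}
\E e^{\mu\Delta}-1\ \ge\ -\mu K\gamma^2+\tfrac12\mu^2ph^2\gamma^2\ \ge\
K\gamma^2 .
\end{equation}
The function $F=f-e^{-\mu f}$ is bounded below, and
$e^{-\mu f(x)}\ge\I(|x|<R)$. So (\ref{mean}) and (\ref{expo}) give
\[
F(x)-\E F(x-\gamma y)\ =\ \E\Delta+e^{-\mu f(x)}\big(\E e^{\mu\Delta}-1\big)\
\ge\ c\gamma z^2 .
\]
Moreover, $\E|y|\le|z|+\sqrt S\le Cz^2$ with $C=(\epsilon+\sqrt S)/\epsilon^2$.
Thus the non-negative function $G=(C/c)(F-\inf F)$ satisfies
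\begin{equation}\label{lyap}
\E|\gamma y|+\E\,G(x-\gamma y)\le G(x)\qquad
\text{whenever } |\varphi(x)|\ge\epsilon,\ \ 0<\gamma\le\mstep .
\end{equation}

Now fix $n$ and let $\tau_n=\inf\{t\ge n:|\varphi_t|<\epsilon\}$. By A1,
inequality (\ref{lyap}) applies conditionally on $\F_t$ to each step with
$n\le t<\tau_n$. Summing over these steps, we obtain
\[
\E\Big[\sum_{n\le t<\tau_n}|x_{t+1}-x_t|\ \Big|\ \F_n\Big]\le G(x_n)<\infty .
\]
(All terms are non-negative, so $x_0$ need not be integrable.) Hence $A$
occurs a.s.\ on $\{\tau_n=\infty\}$. The union of these events over $n$ is the
event that $|\varphi_t|<\epsilon$ only finitely often. \hfill$\Box$

\begin{lemma}
If $\kappa>k_+(0)$, there are constants $\epsilon,\delta>0$ such that, for
every $n$, $\P(A\mid\F_n)\ge\delta$ a.s.\ on the event
$\{|\varphi_n|<\epsilon\}$.
\end{lemma}

\noindent\textit{Proof.} For $r>0$, put $\rho_t=d$ if one of $\xi_{t-1}$,
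$\xi_t$ is less than $-r$ and the other is greater than $r$, and put
$\rho_t=u$ otherwise. By (\ref{rule}),
\begin{equation}\label{dom}
\gamma_t\le\rho_t\gamma_{t-1}\qquad\text{whenever }
|\varphi_{t-2}|\le r\text{ and }|\varphi_{t-1}|\le r .
\end{equation}
By A3\,(b), as $r\to0$ the probability $q=\P(\rho_t=u)$ tends to $k(0,0)$,
which is less than $\kappa$ by (\ref{kpm}). Fix $r\le L$ with $q<\kappa$. Then
a.s.\ $(\rho_2\cdots\rho_t)^{1/t}\to u^qd^{1-q}<1$ and $\xi_t=o(t)$, so the
series
\[
\Theta_m=u\sum_{t\ge m}\rho_{m+2}\cdots\rho_t\,\big(r+|\xi_{t+1}|\big)
\]
converges a.s.\ (empty products equal $1$). It depends only on
$\xi_{m+1},\xi_{m+2},\ldots$, and its distribution is the same for all $m$.
Choose $N\ge1$ such that $M\mstep d^{N-1}\Theta_0\le r/2$ with positive
probability, and put $\epsilon=7^{-N}r/2$.

Given $n$, let $m=n+N$, and let $B_n$ be the event that
\begin{equation}\label{good}
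7^j\epsilon<(-1)^j\xi_{n+j+1}<2\cdot7^j\epsilon\quad(0\le j<N)
\qquad\text{and}\qquad M\mstep d^{N-1}\Theta_m\le r/2 .
\end{equation}
These $N+1$ conditions are independent, and each has positive probability, by
A3\,(a) and the choice of $N$. So $\delta:=\P(B_n)$ is positive and does not
depend on $n$. As $B_n$ is independent of $\F_n$, it suffices to show that
$B_n$ and $|\varphi_n|<\epsilon$ together imply $A$.

Consider first the steps from $n$ to $m$. Since $M\gamma_t<2$,
\[
|\varphi_{t+1}|\le|\varphi_t|+M\gamma_t|y_{t+1}|\le3|\varphi_t|+2|\xi_{t+1}|,
\]
so by induction $|\varphi_{n+j}|\le7^j\epsilon$ for $0\le j\le N$. In view of
(\ref{good}), the measurements $y_{n+1},\ldots,y_m$ alternate in sign, and
$\gamma_m=d^{N-1}\gamma_{n+1}\le\mstep d^{N-1}$. Therefore
\[
|\varphi_m|\le r/2,\qquad M\gamma_m\Theta_m\le r/2 .
\]

Next let $s\ge m$, and suppose that $|\varphi_t|\le r$ for $m\le t\le s$. By
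(\ref{dom}) and $\gamma_{m+1}\le u\gamma_m$, we have
$\gamma_t\le u\gamma_m\rho_{m+2}\cdots\rho_t$ for these $t$. Hence
\begin{equation}\label{length}
\sum_{t=m}^s|x_{t+1}-x_t|\le\sum_{t=m}^s\gamma_t\big(r+|\xi_{t+1}|\big)
\le\gamma_m\Theta_m ,
\end{equation}
and so $|\varphi_{s+1}|\le|\varphi_m|+M\gamma_m\Theta_m\le r$. By induction,
(\ref{length}) holds for all $s\ge m$, and $A$ occurs. \hfill$\Box$

\medskip
The theorem now follows. If $\kappa<\inf_zk_-(z)$, the set $V_-^{[\kappa]}$ is
empty, and Lemma 1 gives statement (b).

Let $\kappa>k_+(0)$, and take $\epsilon$, $\delta$ from Lemma 3. By Lemmas 2
and 3, a.s.\ on the complement of $A$ we have $\P(A\mid\F_n)\ge\delta$ for
infinitely many $n$. By L\'evy's law, a.s.\ on the same event
$\P(A\mid\F_n)\to0$. Hence $\P(A)=1$. A sequence of finite length converges,
and by Lemma 1 its limit a.s.\ lies in $V_-^{[\kappa]}$. This is statement
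(a). \hfill$\Box$

\begin{remark}
The proof of Lemma 1 uses only that the errors are i.i.d.\ and that $\varphi$
is continuous, so statement (b) holds under these two assumptions alone. The
proof of Lemma 2 makes no use of the rule (\ref{rule}); the lemma is valid for
arbitrary $\F_t$-measurable step sizes $\gamma_t\in(0,\mstep]$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{C} P. Cruz, Almost sure convergence and asymptotical normality of a
generalization of Kesten's stochastic approximation algorithm for
multidimensional case, arXiv:1105.5231.

\bibitem{D} R. Durrett, \textit{Probability: Theory and Examples}, 5th ed.,
Cambridge University Press, 2019.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \textit{Elliptic Partial
Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{KS} I. Karatzas and S. E. Shreve, \textit{Brownian Motion and
Stochastic Calculus}, 2nd ed., Springer, 1991.

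\bibitem{K} H. Kesten, Accelerated stochastic approximation,
\textit{Ann. Math. Statist.} 29 (1958), 41--59.

\bibitem{PC04} A. Plakhov and P. Cruz, A stochastic approximation algorithm
with step size adaptation, \textit{J. Math. Sci.} 120 (2004), 964--973.

\bibitem{PC} A. Plakhov and P. Cruz, A stochastic approximation algorithm with
multiplicative step size adaptation, arXiv:math/0503434 (2005). Journal
version: A stochastic approximation algorithm with multiplicative step size
modification, \textit{Math. Methods Statist.} 18 (2009).

\bibitem{RB} M. Riedmiller and H. Braun, A direct adaptive method for faster
backpropagation learning: the RPROP algorithm, \textit{Proc. IEEE
International Conference on Neural Networks} (1993), 586--591.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method,
\textit{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{SA} F. M. Silva and L. B. Almeida, Acceleration techniques for the
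backpropagation algorithm, in \textit{Neural Networks}, Lecture Notes in
Computer Science 412, Springer, 1990, 110--119.

\end{thebibliography}

\end{document}
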